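\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}

\title{A short proof of the limit theory for\\ mixed fractional stable processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Inference for sums of independent linear fractional stable motions rests on a central limit theorem of Mies and Podolskij for multiscale moving averages. We give a short proof of this theorem in all five of its regimes, for test functions with two derivatives instead of five. One elementary inequality, which bounds the effect of deleting a part of the driving noise, controls both the serial dependence and the non-dominant components. Lindeberg's theorem for independent summands then gives the result. We also deduce the asymptotic normality of both estimators of Mies and Podolskij by one change of coordinates, and correct some constants and logarithmic factors in the original statements.
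\end{abstract}

\section{Introduction}

\subsection{Overview}

Let $H\in(0,1)$ and $\beta\in(0,2]$, and let $Z^\beta$ be a two-sided symmetric L\'evy process with $\E\cos(vZ_1^\beta)=\exp(-|v|^\beta)$. Integrating a power kernel against $Z^\beta$ gives the linear fractional stable motion
\[
Y_t^{H,\beta}=\int_{\R}\Big[(t-s)_+^{H-1/\beta}-(-s)_+^{H-1/\beta}\Big]\,dZ_s^\beta ,
\]
which is $H$-self-similar and has stationary increments. Mies and Podolskij \cite{MP} consider sums of independent processes of this kind,
\begin{equation}\label{eq:model}
X_t=\sum_{j=1}^q b_jY_t^{H_j,\beta_j},\qquad b_j>0,
\end{equation}
and estimate all parameters from observations on a grid of mesh $\Delta_n\to0$. Their work is built on a central limit theorem for bounded even functionals of moving averages whose Gaussian and stable components have different scales \cite[Theorem 2.3]{MP}. Our main purpose is to give a simple proof of that theorem.

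The original proof has four technical ingredients \cite[Lemmas B.3--B.6]{MP}: fourth-order moment expansions for mixed laws, autocovariance bounds that treat $\beta_j\le1$ and $\beta_j>1$ separately, a coupling with an $m$-dependent array, and expansions of the covariances of that array. They are combined with a central limit theorem for dependent arrays and a double limit in $n$ and $m$.

We use a single estimate, Lemma \ref{lem:delete}, for the mean square change of the functional when a part of the noise is deleted, and we apply it twice. Deleting one unit of time shows that the influence of the past is summable. The statistic is therefore close to a sum of independent blocks. Deleting all components but the dominant one reduces the limiting covariance to that of a single Gaussian or stable process. No mixed law has to be expanded.

The statistical results \cite[Theorems 3.1 and 3.2]{MP} also have a short common proof. If each component is parametrized by its scale at the sampling frequency, the estimating equations are asymptotically linear, and Brouwer's theorem provides a root.

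We keep the hypotheses of \cite{MP}, or weaken them. Some constants in the limiting variances and some off-diagonal entries of the rate matrices printed there are incorrect, and we prove the corrected statements; see Remark \ref{rem:compare} and Section \ref{sec:discussion}. All references to \cite{MP} are to the arXiv version of August 2022, which we have not compared with the journal version.

\subsection{Related work}

We know of no other proof of \cite[Theorem 2.3]{MP}. Our tools come from three lines of research.

\medskip\noindent
(i) \textbf{Stable moving averages.} Central limit theorems for bounded functionals of a fixed stable moving average are due to Hsing \cite{Hsing} and to Pipiras and Taqqu \cite{PT}. See \cite{BHP} and the recent paper \cite{SS} for further functionals. Wu \cite{Wu03} treated linear processes with infinite variance by martingale methods, which is close in spirit to our treatment of the dependence. The Malliavin--Stein method gives rates of convergence for smooth functionals \cite{BPT,ALT}. These papers do not cover a mixture of Gaussian and stable components with vanishing scales.

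\medskip\noindent
(ii) \textbf{Functions of independent innovations.} Summability of martingale projections is Hannan's condition \cite{Hannan}. The idea of bounding the projections by perturbing one innovation is Wu's \cite{Wu05}. Our Lemma \ref{lem:shift} belongs to this theory, and its block approximation is an $L_2$ variant of Proposition 5.7 of Mies and Steland \cite{MS}. We claim no novelty for this lemma, but we prove it in full. The Gaussian approximation theorem of \cite{MS} uses moments of order greater than two, and these are too large in the sparsest regimes needed here.

\medskip\noindent
(iii) \textbf{High-frequency estimation.} Brouste and Fukasawa \cite{BF} showed that the joint estimation of the scale and the Hurst index of a fractional Brownian motion requires a non-diagonal rate matrix; see \cite{CM} for general Gaussian arrays. Our change of coordinates is a nonlinear form of this device. The use of Brouwer's theorem to solve estimating equations goes back to Aitchison and Silvey \cite{AS}.

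\subsection{Outline of the paper}

Section \ref{sec:limit} states the variance bound and the central limit theorem, and Section \ref{sec:estimation} states their statistical consequences. Appendix \ref{app:shift} contains the lemma on independent innovations. The proof of the central limit theorem consists of that lemma and Appendices \ref{app:delete} and \ref{app:clt}. The rest of Appendix \ref{app:proofs} concerns the estimators.

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, while $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the norms of $L_2(\Prob)$ and $L_\infty(\Prob)$. We write $x_n\ll y_n$ for $x_n=o(y_n)$, and $\Rightarrow$ for convergence in law. The letter $C$ stands for finite constants that do not depend on $n$ or on a time lag.

\section{Limit theorems for multiscale moving averages}\label{sec:limit}

Let $B^1,\dots,B^{q_1}$ be standard Brownian motions, and let $Z^1,\dots,Z^{q_2}$ be symmetric stable L\'evy processes with indices $\beta_j\in(0,2)$, normalized as above. All these processes are independent. For bounded sequences $a_{n,i},b_{n,j}\ge0$ and $t\in\Z$, set
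\begin{equation}\label{eq:array}
\begin{gathered}
X_{t,n}=\sum_{i=1}^{q_1}a_{n,i}G_t^i+\sum_{j=1}^{q_2}b_{n,j}J_t^j,\\
G_t^i=\int_{-\infty}^th_i(s-t)\,dB_s^i,\qquad
J_t^j=\int_{-\infty}^tg_j(s-t)\,dZ_s^j .
\end{gathered}
\end{equation}
Either sum may be empty. The kernels $h_i,g_j:\R\to\R^d$ vanish on $[0,\infty)$. We assume that $g_j\in L_{\beta_j}$, that each coordinate of each $h_i$ has $L_2$-norm at most $\sigma$, and that, as $s\to-\infty$,
\begin{equation}\label{eq:decay}
\begin{gathered}
\|h_i(s)\|=O(|s|^{\delta_0}),\qquad \|g_j(s)\|=O(|s|^{\delta_j}),\\
\delta^\star:=\max(2\delta_0,\beta_1\delta_1,\dots,\beta_{q_2}\delta_{q_2})<-2 .
\end{gathered}
\end{equation}
The statistic of interest is
\[
S_n(f)=\frac1n\sum_{t=1}^n\big[f(X_{t,n})-\E f(X_{t,n})\big].
\]

\begin{definition}
The class $\mathfrak F$ consists of the even functions $f\in C^2(\R^d;\R)$ with $f(0)=0$ whose partial derivatives of orders $0$, $1$ and $2$ are bounded by one. For $\eta>0$, the class $\mathfrak F^\eta$ of \emph{smooth thresholds} consists of those $f\in\mathfrak F$ that vanish for $\|x\|<\eta$.
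\end{definition}

We measure the Gaussian part, the stable part and the Gaussian tail by
\[
\alpha_n=\sum_{i}a_{n,i}^2,\qquad
p_n=\sum_{j}b_{n,j}^{\beta_j},\qquad
e_n=\exp\Big(-\frac{\eta^2\lambda^2}{2d\sigma^2\alpha_n}\Big).
\]
Here $\lambda\in(0,1)$ is arbitrary but fixed, and $e_n=0$ if $\alpha_n=0$.

\begin{theorem}[Variance bound]\label{thm:var}
There is a constant $C$, not depending on $n$ or $f$, such that
\[
n\Var S_n(f)\le
\begin{cases}
C(\alpha_n^2+p_n),& f\in\mathfrak F,\\
C(\alpha_ne_n+p_n),& f\in\mathfrak F^\eta .
\end{cases}
\]
\end{theorem}

The following conditions say that one Gaussian, respectively stable, component dominates the others of its type.
\begin{itemize}
\item[(G)] For some $i^\star$, the sequence $a_n=a_{n,i^\star}$ satisfies $\alpha_n/a_n^2\to1$ and $a_n\to a\ge0$. We then write $G_t=G_t^{i^\star}$ and $\Gamma_z=\E[G_zG_0^T]$.
\item[(S)] For some $j^\star$, the sequence $b_n=b_{n,j^\star}$ and the index $\beta=\beta_{j^\star}$ satisfy $p_n/b_n^\beta\to1$ and $b_n\to b\ge0$. We then write $J_t=J_t^{j^\star}$, and $\nu_z$ for the L\'evy measure of $(J_z,J_0)$.
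\end{itemize}

\begin{theorem}[Central limit theorem]\label{thm:clt}
Let $f\in\mathfrak F$ and $s_n=\max(\alpha_n,\sqrt{p_n})$. Assume one of the following:
\begin{enumerate}[(i)]
\item (G) holds with $a>0$, and $p_n\to0$;
\item (S) holds with $b>0$, and $\alpha_n\to0$;
\item (S) holds with $b=0$, $\alpha_n^2\ll p_n$, and $np_n\to\infty$;
\item (G) holds with $a=0$, $p_n\ll\alpha_n^2$, and $n\alpha_n^2\to\infty$.
\end{enumerate}
Then $\sqrt n\,S_n(f)/s_n\Rightarrow\mathcal N(0,\xi^2)$, where $\xi^2$ is the absolutely convergent series
\begin{equation}\label{eq:xi}
\xi^2=
\begin{cases}
a^{-4}\sum_{z\in\Z}\Cov\big(f(aG_z),f(aG_0)\big),&\text{case (i)},\\[2pt]
b^{-\beta}\sum_{z\in\Z}\Cov\big(f(bJ_z),f(bJ_0)\big),&\text{case (ii)},\\[2pt]
\zeta_f^2:=\sum_{z\in\Z}\int f(x)f(y)\,\nu_z(dx,dy),&\text{case (iii)},\\[2pt]
\gamma_f^2:=\frac12\sum_{z\in\Z}\operatorname{tr}\big(D^2f(0)\,\Gamma_z\,D^2f(0)\,\Gamma_z^T\big),&\text{case (iv)}.
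\end{cases}
\end{equation}
As case (v), assume that (G) and (S) hold with $a=b=0$, that $np_n\to\infty$, and that $e_n\ll p_n\ll\alpha_n^2$ for some $\lambda\in(0,1)$. Then, for $f_1\in\mathfrak F$ and $f_2\in\mathfrak F^\eta$,
\[
\sqrt n\,\Big(\frac{S_n(f_1)}{\alpha_n},\ \frac{S_n(f_2)}{\sqrt{p_n}}\Big)
\Rightarrow\mathcal N\big(0,\diag(\gamma_{f_1}^2,\zeta_{f_2}^2)\big).
\]
\end{theorem}

\begin{remark}\label{rem:compare}
These are Theorems 2.2 and 2.3 of \cite{MP} under weaker hypotheses. There, $f$ has five bounded derivatives, the kernel bounds hold for all $s$, a dominant component of each type is assumed in every case, and a nonzero Hessian at the origin is assumed in (iv) and (v). Their normalizations are asymptotically equivalent to ours. Their variance bound is stated for $\lambda>0$, but proved and used for $\lambda\in(0,1)$.

Formula (36) of \cite{MP} has the prefactors $a^{-2}$, $b^{-\beta/2}$ and $\frac14$ where \eqref{eq:xi} has $a^{-4}$, $b^{-\beta}$ and $\frac12$. The correct values can be checked on the kernel $\mathbf 1_{(-1,0)}$, for which the summands are independent.
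\end{remark}

\section{Estimation of the mixed model}\label{sec:estimation}

We return to \eqref{eq:model} and recall the estimators of \cite{MP}. Fix an integer $k$ with
\begin{equation}\label{eq:k}
k>H_j+1/\beta_j,\qquad j=1,\dots,q .
\end{equation}
For $\gamma\in\mathbb N$, the increments $X_{l,n,\gamma}=\sum_{i=0}^k(-1)^i\binom ki X_{(l-i\gamma)\Delta_n}$ have the characteristic function $\exp(-\psi_n(v,\gamma,\theta))$, where
\[
\psi_n(v,\gamma,\theta)=\sum_{j=1}^q\widetilde b_j|v|^{\beta_j}(\gamma\Delta_n)^{\beta_jH_j},\qquad
\widetilde b_j=b_j^{\beta_j}\int\Big|\sum_{i=0}^k(-1)^i\binom ki(s-i)_+^{H_j-1/\beta_j}\Big|^{\beta_j}ds .
\]
The parameter $\theta\in\R^d$ consists of the blocks $\theta_j=(\widetilde b_j,H_j,\beta_j)$. If $\beta_j$ is known, it is left out of $\theta_j$.

For $r=1,\dots,d$, choose $\lambda_r\in\R$, $\gamma_r\in\mathbb N$ and an even Schwartz function $\phi_r$, with Fourier transform $\widehat\phi_r(v)=\frac1{2\pi}\int\cos(vx)\phi_r(x)\,dx$. Put $u_n(\theta)=w_n\Delta_n^{-H_1}$, with $w_n$ specified below. The estimators are roots of the function $\mathcal E_n$ with coordinates
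\[
\mathcal E_n(\theta)_r=\frac1n\sum_{l=1}^n\phi_r\big(\lambda_ru_n(\theta)X_{l,n,\gamma_r}\big)
-\int\widehat\phi_r(v)\,e^{-\psi_n(\lambda_ru_n(\theta)v,\gamma_r,\theta)}\,dv .
\]
The integral is the expectation of the average under $\theta$. As in \cite{MP}, the same formula defines $\mathcal E_n$ when some $\beta_j$ exceed $2$.

From now on $\widetilde b_j,H_j,\beta_j$ and $\theta_j$ refer to the true parameter $\theta_0$. We abbreviate
\[
u_n=u_n(\theta_0),\qquad \ell_n=|\log\Delta_n|,\qquad
\omega_j=(u_n\Delta_n^{H_j})^{\beta_j},
\]
so that $\omega_j$, which depends on $n$, is the weight of component $j$ after rescaling. We also put
\[
\chi_r\big(v;(b,H,\beta)\big)=b\,|\lambda_rv|^{\beta}\gamma_r^{\beta H},\qquad
Y^j_{l,r}=\lambda_rb_j\sum_{i=0}^k(-1)^i\binom kiY^{H_j,\beta_j}_{l-i\gamma_r},
\]
and write $\nabla\chi_r$ for the row vector of derivatives in the unknown parameters. Given rates $\kappa_{n,j}$, the rate matrix is $R_n=\diag(R_n^1,\dots,R_n^q)$, where
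\begin{equation}\label{eq:R}
R_n^j=\kappa_{n,j}
\begin{pmatrix}
1&-\widetilde b_j\beta_j\log\Delta_n&-\widetilde b_j\log(u_n\Delta_n^{H_j})\\
0&1&0\\
0&0&1
\end{pmatrix}.
\end{equation}
The last row and column are dropped if $\beta_j$ is known.

\subsection{Adaptive moment equations}

In the first design, $H_1<\dots<H_q$ and all $d=3q$ parameters are unknown. One takes $w_n=1$ and the same function $\phi_r=f$ for all $r$. Let $W$ be the $d\times d$ matrix whose entries in row $r$ and parameter block $j$ are
\[
W_{r,j}=\int\widehat f(v)\,e^{-\chi_r(v;\theta_1)}\,\nabla\chi_r(v;\theta_j)\,dv ,
\]
and let $\Sigma_{rr'}=\sum_{z\in\Z}\Cov\big(f(Y^1_{z,r}),f(Y^1_{0,r'})\big)$.

\begin{theorem}\label{thm:adaptive}
Assume \eqref{eq:k}, that $W$ is invertible, and that
\[
\kappa_{n,j}:=\frac{\Delta_n^{\beta_j(H_1-H_j)}}{\sqrt n}\ll\ell_n^{-2},\qquad j=1,\dots,q .
\]
Then there are random vectors $\widehat\theta_n$ with $\Prob(\mathcal E_n(\widehat\theta_n)=0)\to1$ and
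\begin{equation}\label{eq:normal}
R_n^{-1}(\widehat\theta_n-\theta_0)\Rightarrow\mathcal N\big(0,W^{-1}\Sigma(W^{-1})^T\big).
\end{equation}
\end{theorem}

\subsection{Smooth thresholds}

In the second design, $q=4$ and $d=10$. The indices $\beta_1=\beta_2=2$ are known, while $\beta_3,\beta_4<2$, and
\[
H_1<\min(H_2,H_3,H_4),\qquad \beta_3(H_3-H_1)<\beta_4(H_4-H_1).
\]
One takes $\phi_r=f_1$ for $r\le4$ and $\phi_r=f_2$ for $r\ge5$, where $f_1''(0)\neq0$ and $f_2=0$ on $[-\eta,\eta]$. (In \cite{MP}, the evenness of $f_1$ and $f_2$ is implicit in the use of the central limit theorem.) The factor $w_n$ satisfies
\begin{equation}\label{eq:w}
\Delta_n^\epsilon\ll w_n\le\frac{\eta}{9\sigma\sqrt{\ell_n}}\qquad\text{for all }\epsilon>0 ,
\end{equation}
where $\sigma$ is the kernel bound of Section \ref{sec:limit}. This means that $\Var Y^j_{0,r}\le\sigma^2$ for $j\le2$ and all $r$.

Now $W$ and $\Sigma$ are block diagonal. We put $W_{r,j}=\int\widehat\phi_r(v)\nabla\chi_r(v;\theta_j)\,dv$ if $r\le4$ and $j\le2$, or if $r\ge5$ and $j\ge3$. With $\nu_{z,r,r'}$ the L\'evy measure of $(Y^3_{z,r},Y^3_{0,r'})$, we put
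\[
\Sigma_{rr'}=
\begin{cases}
\frac12f_1''(0)^2\sum_{z\in\Z}\Cov(Y^1_{z,r},Y^1_{0,r'})^2,& r,r'\le4,\\[2pt]
\sum_{z\in\Z}\int f_2(x)f_2(y)\,\nu_{z,r,r'}(dx,dy),& r,r'\ge5 .
\end{cases}
\]
All other entries are zero.

\begin{theorem}\label{thm:threshold}
Let $\Delta_n$ be of exact order $n^{-\rho}$ with $\rho>0$. Assume \eqref{eq:k}, \eqref{eq:w}, that $W$ is invertible, and that
\begin{equation}\label{eq:ident}
H_2<H_1+\frac1{4\rho},\quad
H_3<H_1+\frac1{\rho\beta_3},\quad
H_4<H_1+\frac1{2\rho\beta_4}+\frac{\beta_3}{2\beta_4}(H_3-H_1).
\end{equation}
Then the conclusion of Theorem \ref{thm:adaptive} holds with
\[
\kappa_{n,j}=\frac{\omega_1}{\sqrt n\,\omega_j}\quad(j=1,2),\qquad
\kappa_{n,j}=\frac{\sqrt{\omega_3}}{\sqrt n\,\omega_j}\quad(j=3,4).
\]
\end{theorem}

\subsection{Discussion}\label{sec:discussion}

The estimators, the identifiability conditions and the rates $\kappa_{n,j}$ for the Hurst and stability indices are those of \cite{MP}. Our matrices $\Sigma$ include the correction of Remark \ref{rem:compare} and retain the factors $b_j$. The more important difference lies in the off-diagonal entries of \eqref{eq:R}. In particular, the matrices printed in \cite{MP} have no logarithm in the first block, and so assert the rate $n^{-1/2}$ for $\widetilde b_1$. No choice of root can repair this.

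\begin{proposition}\label{prop:log}
In the setting of Theorem \ref{thm:adaptive} or \ref{thm:threshold}, let $\widehat\theta_n$ be any sequence with $\Prob(\mathcal E_n(\widehat\theta_n)=0)\to1$. Suppose that its errors are $O_\Prob(\kappa_{n,j}\ell_n)$ for $\widetilde b_j$ and $O_\Prob(\kappa_{n,j})$ for $H_j$ and $\beta_j$. Then \eqref{eq:normal} holds. If $\beta_1=2$, the error for $\widetilde b_1$, multiplied by $\sqrt n/\ell_n$, has a nondegenerate normal limit.
\end{proposition}

A sequence satisfying one of the printed statements would meet these assumptions, so those statements can hold only where they agree with \eqref{eq:normal}. The missing logarithm comes from the treatment of the empirical gradient in \cite{MP}, where the even function $xf'(x)$ is taken to be odd. The same logarithm appears in \cite{BF}.

\appendix

\section{Arrays of functions of independent innovations}\label{app:shift}

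Let $(\varepsilon_t)_{t\in\Z}$ be independent and identically distributed random elements. Let $F_{t,n}=\Phi_n(\varepsilon_t,\varepsilon_{t-1},\dots)$ for bounded measurable real functions $\Phi_n$, and put $T_n=n^{-1/2}\sum_{t=1}^n(F_{t,n}-\E F_{t,n})$.

\begin{lemma}\label{lem:shift}
Let $(c_m)_{m\ge0}$ be summable. Suppose that, for all $n$ and $m\ge0$, the variable $F_{0,n}$ is within $L_2$-distance $c_m$ of a function of $(\varepsilon_s)_{s\ne-m}$.
\begin{enumerate}[(a)]
\item We have $\|T_n\|_2\le\sum_mc_m$.
\item If $\|F_{0,n}\|_\infty\ll\sqrt n$ and $\Cov(F_{z,n},F_{0,n})\to\varrho_z$ for each $z\in\Z$, then $\sum_z|\varrho_z|<\infty$ and $T_n\Rightarrow\mathcal N(0,\sum_z\varrho_z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F_t=F_{t,n}$ and $\E_s=\E[\,\cdot\mid\varepsilon_s,\varepsilon_{s+1},\dots]$. The operators $P_s=\E_s-\E_{s+1}$ are mutually orthogonal projections in $L_2$. Since $\E_{t+1}F_t=\E F_t$, martingale convergence gives
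\[
F_t-\E F_t=\sum_{m\ge0}P_{t-m}F_t .
\]
The projection $P_{-m}$ annihilates functions of $(\varepsilon_s)_{s\neq-m}$. By stationarity, therefore, $\|P_{t-m}F_t\|_2\le c_m$. For any sets $I_m\subset\{1,\dots,n\}$, orthogonality in $t$ and the triangle inequality in $m$ yield
\begin{equation}\label{eq:orth}
\Big\|\sum_{m\ge0}\sum_{t\in I_m}P_{t-m}F_t\Big\|_2\le\sum_{m\ge0}c_m\sqrt{|I_m|}.
\end{equation}
The choice $I_m=\{1,\dots,n\}$ proves (a).

Orthogonality also gives $|\Cov(F_z,F_0)|\le\sum_mc_mc_{m+|z|}$, which is summable in $z$. Hence $\sum_z|\varrho_z|<\infty$, and $\Var T_n\to\sum_z\varrho_z$ by dominated convergence.

Choose integers $L_n\le n$ with $L_n\to\infty$ and $L_n\|F_0\|_\infty\ll\sqrt n$. Cut $\{1,\dots,n\}$ into at most $2n/L_n$ consecutive blocks of length at most $L_n$. Let $t_*$ be the first element of the block containing $t$, and set
\[
T_n'=\frac1{\sqrt n}\sum_{t=1}^n\big(\E_{t_*}F_t-\E F_t\big).
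\]
We have $F_t-\E_{t_*}F_t=\sum_{m>t-t_*}P_{t-m}F_t$. The set $I_m=\{t:t-t_*<m\}$ has at most $m$ points in each block, so \eqref{eq:orth} gives
\[
\|T_n-T_n'\|_2\le\sum_{m\ge0}c_m\sqrt{1\wedge(2m/L_n)}\longrightarrow0 .
\]
The variable $\E_{t_*}F_t$ depends only on $\varepsilon_{t_*},\dots,\varepsilon_t$. Thus the blocks contribute independent centered terms to $T_n'$, each bounded by $2L_n\|F_0\|_\infty/\sqrt n\to0$, and their total variance tends to $\sum_z\varrho_z$. Lindeberg's theorem, or Chebyshev's inequality if this limit is zero, proves (b).
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Deleting a part of the noise}\label{app:delete}

Write $X=X_{0,n}$. A \emph{part} of $X$ is a vector of the form
\[
V=G_V+J_V=\sum_ia_{n,i}\int_{A_i}h_i(s)\,dB_s^i+\sum_jb_{n,j}\int_{A_j'}g_j(s)\,dZ_s^j
\]
with Borel sets $A_i,A_j'\subset\R$. Its Gaussian and stable sizes are
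\[
\alpha(V)=\sum_ia_{n,i}^2\int_{A_i}\|h_i\|^2\,ds\le C\alpha_n,\qquad
p(V)=\sum_jb_{n,j}^{\beta_j}\int_{A_j'}\|g_j\|^{\beta_j}\,ds\le Cp_n .
\]

\begin{lemma}\label{lem:delete}
There is a constant $C$ such that, for all $n$ and all parts $V$ of $X$,
\[
\|f(X)-f(X-V)\|_2^2\le
\begin{cases}
C\big[p(V)+\alpha(V)(p_n+\alpha_n)\big],&f\in\mathfrak F,\\
C\big[p(V)+\alpha(V)(p_n+e_n)\big],&f\in\mathfrak F^\eta .
\end{cases}
\]
Moreover, $\Prob(\|X\|\ge\eta)\le C(p_n+e_n)$.
\end{lemma}

\begin{proof}
For real $x$ we have
\begin{equation}\label{eq:trunc}
1\wedge x^2\le C\int_0^1(1-\cos vx)\,dv .
\end{equation}
Each coordinate $J_V^l$ satisfies $1-\E\cos(vJ_V^l)\le1-e^{-p(V)}\le p(V)$ for $v\in[0,1]$. Together with the equivalence of Gaussian moments, this gives
\begin{equation}\label{eq:moments}
\E\big[1\wedge\|J_V\|^2\big]\le Cp(V),\qquad
\E\|G_V\|^{2r}\le C_r\,\alpha(V)^r\quad(r\ge1).
\end{equation}
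The vector $U=X-V$ is also a part of $X$, and $J_U$ is independent of $G_V$. Removing first $J_V$ and then $G_V$, we obtain
\[
|f(X)-f(U)|\le C(1\wedge\|J_V\|)+\|G_V\|\,M,\qquad
M=\sup_{0\le s\le1}\|Df(U+sG_V)\| .
\]
The first term has mean square at most $Cp(V)$. For the second, let $N=\max(\|G_U\|,\|G_U+G_V\|)$, so that $\|U+sG_V\|\le\|J_U\|+N$ for $s\in[0,1]$.

If $f\in\mathfrak F$, then $Df(0)=0$ by evenness, and so $\|Df(x)\|\le C(1\wedge\|x\|)$. Thus
\[
M\le C(1\wedge\|J_U\|)+CN .
\]
By \eqref{eq:moments} and independence, $\E[\|G_V\|^2(1\wedge\|J_U\|^2)]\le C\alpha(V)p_n$. By \eqref{eq:moments} and the Cauchy--Schwarz inequality, $\E[\|G_V\|^2N^2]\le C\alpha(V)\alpha_n$. This proves the first bound.

If $f\in\mathfrak F^\eta$, fix $\mu\in(\lambda,1)$. Then $M\le C\,\mathbf 1\{\|J_U\|+N\ge\eta\}$, and
\begin{equation}\label{eq:indicator}
\mathbf 1\{\|J_U\|+N\ge\eta\}\le C(1\wedge\|J_U\|^2)+\mathbf 1\{N\ge\mu\eta\}.
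\end{equation}
The first term on the right is handled as before. All coordinates of $G_U$ and $G_U+G_V$ have variance at most $\sigma^2\alpha_n$, so a union bound gives
\[
\Prob(N\ge\mu\eta)\le4d\exp\Big(-\frac{\mu^2\eta^2}{2d\sigma^2\alpha_n}\Big)=4d\,e_n^{\mu^2/\lambda^2}.
\]
H\"older's inequality with exponent $\mu^2/\lambda^2$ and \eqref{eq:moments} yield $\E[\|G_V\|^2\mathbf 1\{N\ge\mu\eta\}]\le C\alpha(V)e_n$. This proves the second bound. The last claim follows by taking expectations in \eqref{eq:indicator} with $V=0$.
\end{proof}

\subsection{Variance bound and central limit theorem}\label{app:clt}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Let $\varepsilon_t$ be the collection of the increments of all $B^i$ and $Z^j$ within $[t-1,t]$. Then $f(X_{t,n})$ has the form considered in Appendix \ref{app:shift}. Let $V_m$ be the part of $X$ for which all sets equal $(-m-1,-m]$, so that $X-V_m$ does not involve $\varepsilon_{-m}$. By \eqref{eq:decay} for large $m$, and by the integrability of the kernels for the other $m$,
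\[
\alpha(V_m)\le C(1+m)^{\delta^\star}\alpha_n,\qquad p(V_m)\le C(1+m)^{\delta^\star}p_n .
\]
Since $\alpha_n$ is bounded, Lemma \ref{lem:delete} gives
\begin{equation}\label{eq:influence}
\|f(X)-f(X-V_m)\|_2\le C(1+m)^{\delta^\star/2}\cdot
\begin{cases}
(\alpha_n^2+p_n)^{1/2},&f\in\mathfrak F,\\
(\alpha_ne_n+p_n)^{1/2},&f\in\mathfrak F^\eta .
\end{cases}
\end{equation}
This is summable in $m$ because $\delta^\star<-2$. Apply Lemma \ref{lem:shift}(a) for each fixed $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
\underline{Cases (i)--(iv).} Put $F_{t,n}=f(X_{t,n})/s_n$. By \eqref{eq:influence} and $ns_n^2\to\infty$, Lemma \ref{lem:shift}(b) applies once we show that $\Cov(F_{z,n},F_{0,n})$ converges to the $z$-th term of \eqref{eq:xi}.

Let $U_t=a_nG_t$ in cases (i) and (iv), and $U_t=b_nJ_t$ in cases (ii) and (iii). In all four cases $p_n+\alpha_n=O(s_n)$, and the part $V=X-U_0$ satisfies $p(V)=o(s_n^2)$ and $\alpha(V)=o(s_n)$. Lemma \ref{lem:delete}, applied to this part and to the part $X$ itself, shows that
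\[
\|f(X_{t,n})-f(U_t)\|_2=o(s_n),\qquad\|f(X_{t,n})\|_2=O(s_n).
\]
It therefore suffices to find the limit of $s_n^{-2}\Cov(f(U_z),f(U_0))$.

In cases (i) and (ii), bounded convergence gives the limit.

In case (iv), Taylor's formula and the bound $|f(x)|\le C\|x\|^2$ show that $a_n^{-2}f(a_nG_t)\to\frac12G_t^TD^2f(0)G_t$ in $L_2$. At lag $z$, these Gaussian quadratic forms have covariance $\frac12\operatorname{tr}(D^2f(0)\Gamma_zD^2f(0)\Gamma_z^T)$.

In case (iii), let $\bar J$ be the symmetric $\beta$-stable L\'evy process in $\R^{2d}$ with L\'evy measure $\nu_z$. Then $(U_z,U_0)$ has the law of $\bar J_h$ at time $h=b_n^\beta\to0$. Let $\varphi\in C^2(\R^{2d})$ be bounded, with bounded first and second derivatives, and with $\varphi(0)=0$ and $D\varphi(0)=0$. The function
\[
\mathcal A\varphi(x)=\int\big[\varphi(x+y)-\varphi(x)-D\varphi(x)y\,\mathbf 1\{\|y\|\le1\}\big]\,\nu_z(dy)
\]
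is bounded and continuous. Taking expectations in It\^o's formula \cite[Section 4.4]{App} gives
\[
\frac1h\,\E\varphi(\bar J_h)=\frac1h\int_0^h\E\,\mathcal A\varphi(\bar J_s)\,ds\longrightarrow\mathcal A\varphi(0)=\int\varphi\,d\nu_z .
\]
The choice $\varphi(x,y)=f(x)f(y)$ gives the claimed limit for the mixed moment. The choice $\varphi(x,y)=f(x)$ shows that the product of the means is $O(h^2)$, which is negligible.

\underline{Case (v).} By the Cram\'er--Wold device, it suffices to apply Lemma \ref{lem:shift}(b) to
\[
F_{t,n}=y_1\frac{f_1(X_{t,n})}{\alpha_n}+y_2\frac{f_2(X_{t,n})}{\sqrt{p_n}},\qquad y_1,y_2\in\R .
\]
By the two bounds in \eqref{eq:influence} and $n\alpha_n^2\gg np_n\to\infty$, again only the covariances remain. Those of the $f_1$-term were found in case (iv). For $f_2$, the second bound of Lemma \ref{lem:delete} gives $\|f_2(X)\|_2^2=O(p_n)$ and
\[
\|f_2(X)-f_2(b_nJ_0)\|_2^2\le o(p_n)+C\alpha_n(p_n+e_n)=o(p_n),
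\]
so the computation of case (iii) applies. The cross terms vanish in the limit because, for all $t$ and $t'$,
\[
\big|\Cov\big(f_1(X_{t,n}),f_2(X_{t',n})\big)\big|\le2\,\Prob(\|X\|\ge\eta)\le Cp_n\ll\alpha_n\sqrt{p_n}.\qedhere
\]
\end{proof}

\subsection{The estimating equations}

\begin{proof}[Proof of Theorems \ref{thm:adaptive} and \ref{thm:threshold}]
In the adaptive design put $\tau_r=1$. In the threshold design put $\tau_r=\omega_1$ for $r\le4$ and $\tau_r=\sqrt{\omega_3}$ for $r\ge5$. In both designs
\begin{equation}\label{eq:small}
\ell_n^2\max_j\kappa_{n,j}\to0 .
\end{equation}
This is assumed in the first. In the second, \eqref{eq:w} and \eqref{eq:ident} bound each $\kappa_{n,j}$ by a negative power of $n$.

\underline{Step 1: the random term.} By self-similarity, the sequence of vectors $(\lambda_ru_nX_{l,n,\gamma_r})_{r\le d}$, $l\in\Z$, has the law of $\sum_ju_n\Delta_n^{H_j}(Y^j_{l,r})_{r\le d}$, $l\in\Z$. This is an array of the form \eqref{eq:array}. Its $j$-th kernel is $O(|s|^{H_j-k-1/\beta_j})$ at $-\infty$, so \eqref{eq:k} implies \eqref{eq:decay}.

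In the adaptive design, $\omega_1=1$ and $\omega_j\to0$ for $j>1$. We are thus in case (i) or (ii) of Theorem \ref{thm:clt}, with $s_n\to1$. In the threshold design,
\[
\omega_2\ll\omega_1=w_n^2\to0,\qquad\omega_4\ll\omega_3\ll\omega_1^2,\qquad n\omega_3=\kappa_{n,3}^{-2}\to\infty .
\]
Define $e_n$ with $\lambda=9/10$ and with $4\eta/5$ in place of $\eta$. Since $(4/5)^2(9/10)^2\cdot81/20>2$, condition \eqref{eq:w} gives $e_n\le\Delta_n^2\ll\omega_3$ for large $n$. We are thus in case (v).

For $|c-1|\le1/4$ define the vector $\mathbb S_n(c)$ by
\[
\mathbb S_n(c)_r=\frac1{\tau_r\sqrt n}\sum_{l=1}^n\big[\phi_r(c\lambda_ru_nX_{l,n,\gamma_r})-\E\phi_r(c\lambda_ru_nX_{l,n,\gamma_r})\big].
\]
Theorem \ref{thm:clt}, applied to linear combinations of the functions $x\mapsto\phi_r(x_r)-\phi_r(0)$, gives $\mathbb S_n(1)\Rightarrow\mathcal N(0,\Sigma)$. The derivative $\mathbb S_n'(c)$ is the same statistic for the functions $x\mapsto x_r\phi_r'(cx_r)$. After division by a constant independent of $c$, these lie in $\mathfrak F$, and in $\mathfrak F^{4\eta/5}$ if $\phi_r=f_2$. Theorem \ref{thm:var} gives $\E\|\mathbb S_n'(c)\|\le C$. Integrating in $c$, we get
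\begin{equation}\label{eq:equi}
\E\sup_{|c-1|\le\delta}\|\mathbb S_n(c)-\mathbb S_n(1)\|\le C\delta,\qquad0<\delta\le1/4 .
\end{equation}

\underline{Step 2: new coordinates.} Split $x\in\R^d$ into blocks $x_j$ as $\theta$ is split, and put
\[
\vartheta_j=(b_j^*,H_j',\beta_j')=\theta_j+\kappa_{n,j}x_j ,
\]
with $\beta_j'=2$ where $\beta_j=2$ is known. Let $\theta_n(x)$ be the parameter with blocks $(\widetilde b_j',H_j',\beta_j')$, where
\begin{equation}\label{eq:coord}
\widetilde b_j'\,\big(u_n\Delta_n^{H_j'}\big)^{\beta_j'}=b_j^*\,\omega_j .
\end{equation}
Then $\theta_n(0)=\theta_0$, and
\[
\psi_n(\lambda_ru_nv,\gamma_r,\theta_n(x))=\sum_j\omega_j\chi_r(v;\vartheta_j)=:\Psi_r(v,x).
\]
The weights $\omega_j$ do not depend on $x$, so differentiation in $x$ produces no factor $\log\Delta_n$. Moreover $u_n(\theta_n(x))=cu_n$ with $c=\Delta_n^{H_1-H_1'}$. With this $c$ and $\Lambda_n=\diag(\sqrt n/\tau_r)$, we have the identity
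\begin{equation}\label{eq:identity}
\begin{gathered}
\Lambda_n\mathcal E_n(\theta_n(x))=\mathbb S_n(c)+\mathcal M_n(c,0)-\mathcal M_n(c,x),\\
\mathcal M_n(c,x)_r=\frac{\sqrt n}{\tau_r}\int\widehat\phi_r(v)e^{-\Psi_r(cv,x)}\,dv .
\end{gathered}
\end{equation}
Fix $K>0$. By \eqref{eq:small}, $\vartheta_j\to\theta_j$ and $c\to1$ uniformly on the ball $\|x\|\le K\ell_n$. In particular, $\theta_n(x)$ is an admissible parameter on this ball for large $n$.

\underline{Step 3: linearization.} With $c$ held fixed,
\[
-\nabla_{x_j}\mathcal M_n(c,x)_r=\frac{\sqrt n\,\omega_j\kappa_{n,j}}{\tau_r}\int\widehat\phi_r(v)\,e^{-\Psi_r(cv,x)}\,\nabla\chi_r(cv;\vartheta_j)\,dv .
\]
We claim that this tends to $W_{r,j}$ along all sequences with $c\to1$ and $\|x\|\le K\ell_n$. The integrand is dominated by $C|\widehat\phi_r(v)|(1+|v|^3)$. In the adaptive design the prefactor is $1$ and $\Psi_r(cv,x)\to\chi_r(v;\theta_1)$, which proves the claim. In the threshold design $\Psi_r(cv,x)\to0$. The prefactor is $1$ on the diagonal blocks, and it is $\sqrt{\omega_3}/\omega_1\to0$ for $r\le4$, $j\ge3$.

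There remain the entries with $r\ge5$ and $j\le2$, whose prefactor is $\omega_1/\sqrt{\omega_3}$. Here $\nabla\chi_r(cv;\vartheta_j)$ is $v^2$ times a bounded vector, and
\[
\Big|\int v^2\widehat f_2(v)e^{-\Psi_r(cv,x)}\,dv\Big|=|\E f_2''(\Xi)|\le C\,\Prob(|\Xi|\ge\eta),
\]
where $\Xi$ has the characteristic function $v\mapsto e^{-\Psi_r(cv,x)}$. For large $n$, the Gaussian part of $\Xi$ has variance at most $2\sigma^2w_n^2$. The exponent of its stable part is at most $C\omega_3$ on $[0,1]$. By \eqref{eq:w} and \eqref{eq:trunc}, $\Prob(|\Xi|\ge\eta)\le2\Delta_n^{81/16}+C\omega_3\le C\omega_3$. These entries are thus $O(\omega_1\sqrt{\omega_3})$, and the claim follows.

The claim, the mean value theorem, \eqref{eq:equi} and \eqref{eq:identity} give, for every $K>0$,
\begin{equation}\label{eq:linear}
\sup_{\|x\|\le K\ell_n}\frac{\|\Lambda_n\mathcal E_n(\theta_n(x))-\mathbb S_n(1)-Wx\|}{1+\|x\|}=o_\Prob(1).
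\end{equation}

\underline{Step 4: the root.} By \eqref{eq:linear}, the continuous map $x\mapsto x-W^{-1}\Lambda_n\mathcal E_n(\theta_n(x))$ is uniformly $o_\Prob(\ell_n)$ on the ball $\|x\|\le\ell_n$. With probability tending to one it maps this ball into itself, and then has a fixed point by Brouwer's theorem. Let $\widehat x_n$ be the lexicographically smallest fixed point in the ball, which is a measurable choice, or $0$ if there is none. Then $\widehat\theta_n=\theta_n(\widehat x_n)$ is a root of $\mathcal E_n$ with probability tending to one, and \eqref{eq:linear} gives
\[
\widehat x_n=-W^{-1}\mathbb S_n(1)+o_\Prob(1)\,(1+\|\widehat x_n\|).
\]
Hence $\widehat x_n$ is tight, and $\widehat x_n\Rightarrow\mathcal N(0,W^{-1}\Sigma(W^{-1})^T)$.

To return to the original coordinates, write \eqref{eq:coord} as
\begin{equation}\label{eq:back}
\widetilde b_j'=b_j^*\exp\big(-\beta_j'(H_j'-H_j)\log\Delta_n-(\beta_j'-\beta_j)\log(u_n\Delta_n^{H_j})\big).
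\end{equation}
For bounded $x$ the exponent is $O(\kappa_{n,j}\ell_n)$. By Taylor's formula, the $j$-th block of $\theta_n(x)-\theta_0$ equals $R_n^jx_j$, up to an error $O(\kappa_{n,j}^2\ell_n^2)$ in the first coordinate only. The matrix $(R_n^j)^{-1}$ divides such an error by $\kappa_{n,j}$. By \eqref{eq:small}, $R_n^{-1}(\widehat\theta_n-\theta_0)=\widehat x_n+o_\Prob(1)$, which proves \eqref{eq:normal}.
\end{proof}

\subsection{The rate for the leading scale parameter}

\begin{proof}[Proof of Proposition \ref{prop:log}]
Solving \eqref{eq:back} for $b_j^*$ shows that $\widehat\theta_n=\theta_n(\widehat x_n)$ with $\widehat x_n=O_\Prob(\ell_n)$. Since \eqref{eq:linear} holds for every $K$, the argument of Step 4 gives \eqref{eq:normal}. In both designs $\kappa_{n,1}=n^{-1/2}$, and the $(1,3)$ entry of $R_n^1$ is zero or absent. The error for $\widetilde b_1$, multiplied by $\sqrt n/\ell_n$, therefore has a normal limit with variance $(\widetilde b_1\beta_1)^2\,y\Sigma y^T$, where $y$ is the row of $W^{-1}$ that belongs to $H_1$.

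Let $\beta_1=2$. Put $\mu_r=\E f''(Y^1_{0,r})$ in the adaptive design, and $\mu_r=\phi_r''(0)$ in the threshold design. In the first design, keep only the second-order terms of the Hermite expansions of the $f(Y^1_{l,r})$. In the second, keep only the first block of $\Sigma$. In both cases, with Parseval's identity,
\begin{align*}
y\Sigma y^T&\ge\frac12\sum_{r,r'}y_r\mu_r\,y_{r'}\mu_{r'}\sum_{z\in\Z}\Cov(Y^1_{z,r},Y^1_{0,r'})^2\\
&=\pi\int_{-\pi}^{\pi}\bigg(\sum_ry_r\mu_r\lambda_r^2\,\frac{\sin^{2k}(\gamma_rv/2)}{\sin^{2k}(v/2)}\bigg)^2\mathfrak s(v)^2\,dv .
\end{align*}
Here $\mathfrak s$ is the spectral density of the $k$-th order unit-lag increments of $b_1Y^{H_1,2}$. If the integral vanished, the trigonometric polynomial in brackets would be zero. Comparing degrees would then give $\sum_{r:\gamma_r=\gamma}y_r\mu_r\lambda_r^2=0$ for every $\gamma$. But the $H_1$-column of $W$ has the entries $-2\widetilde b_1\mu_r\lambda_r^2\gamma_r^{2H_1}\log\gamma_r$, and its product with $y$ equals $1$. Hence $y\Sigma y^T>0$.
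\end{proof}

\end{document}
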